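\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{subsection}

\title{A short proof of the continuity and stability of persistence blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{persistence block} represents a persistence diagram by a function in $L^2$, namely a sum of characteristic functions of squares, with coefficients given by a function $f$. Chan, Islambekov, Luchinsky and Sanders proved that, for bounded $f$ and diagrams with at most $N$ points, this representation is continuous in the $p$-Wasserstein distance exactly when $f$ is continuous at the points of positive persistence. Their argument rests on estimates for overlapping squares. We give a proof that needs no such estimate. One implication comes from compactness, the other from a formula that recovers $f$ from the blocks of one-point diagrams. We also derive their two stability theorems, with smaller constants, from a single area bound that requires no case distinction.
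\end{abstract}

\tableofcontents

\section{Introduction}

Persistent homology summarizes the shape of a data set in a \emph{persistence diagram} (PD), a multiset of points in the plane with one point for each topological feature \cite{EH}. Most learning methods take vectors as input, so a PD is usually mapped into a normed space before it is used. Such a map is useful only if nearby diagrams have nearby images.

Chan, Islambekov, Luchinsky and Sanders \cite{CILS} introduced one such map. They place a square $E(u)$ around each point $u$ of a diagram $D$, choose a coefficient $f(u)$, and form the \emph{persistence block} (PB) $\widetilde f(D)=\sum_{u\in D}f(u)\chi_{E(u)}$. The integrals of the PB over the cells of a grid make up the \emph{vectorized persistence block} (VPB). Their main theorem \cite[Theorem 3.3]{CILS} characterizes the bounded functions $f$ for which $\widetilde f$ is continuous. Under Lipschitz hypotheses they add stability estimates for PBs with $f=1$ and for VPBs \cite[Theorems 3.5 and 3.8]{CILS}.

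This note gives a short proof of the characterization, for the full range $0<p<\infty$ and with no added hypothesis. The idea is to regard $u\mapsto\chi_{E(u)}$ as a map into $L^2$. It is continuous by dominated convergence, and it vanishes exactly at the points of zero persistence. Where it vanishes, it absorbs the discontinuities of a bounded $f$. Where it does not vanish, we can divide by it and recover $f$. These two remarks give the two implications. We then prove both stability theorems as well, so that every theorem of \cite{CILS} is covered. No lemma of \cite{CILS} and no other result on PDs is assumed.

Section \ref{sec:related} compares the argument with earlier ones. Section \ref{sec:theory} contains the definitions and proofs, and its first subsection is a complete treatment of the main theorem. Section \ref{sec:conclusion} has closing remarks.

\section{Related Work}\label{sec:related}

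A PB is a \emph{linear representation}, that is, a map of the form $D\mapsto\sum_{u\in D}\varphi(u)$. Other examples are persistence images \cite{PI} and the feature map of the multi-scale kernel \cite{RHBK}. The standard way to estimate such a map is to apply the triangle inequality along a matching of two diagrams. We take this step from \cite[Section 5]{PI}, and it is also used in \cite{CILS}.

General results on linear representations appear in \cite{DL,DP,HKN}. The stability theorem of Divol and Polonik \cite[Theorem 3.1]{DP} starts from a Lipschitz map on points, whereas $u\mapsto\chi_{E(u)}$ is in general not Lipschitz into $L^2$. Divol and Lacombe \cite[Proposition 5.1]{DL} show, for $p\ge1$, that a linear representation is continuous on their space of persistence measures exactly when $\varphi$ is a bounded continuous map times the $p$-th power of the persistence. The viewpoint that continuity should be read off from $\varphi$ is thus already in their work. Their criterion relies on a theory of convergence in optimal partial transport, and it leaves the continuity of $\varphi$ to be checked. For diagrams with at most $N$ points in a rectangle, compactness is enough.

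The closest work is \cite{CILS} itself. (All numbering and comparisons refer to its arXiv version.) There the main theorem is prepared by two lemmas that treat overlapping and disjoint squares separately. Sufficiency is proved by choosing a cutoff above the horizontal axis that depends on the diagram, combining moduli of continuity for $f$ and for the side length, and sorting the matched pairs into two kinds. Necessity uses local lower bounds for the weight, the side length and the overlap area. In our proof the two lemmas are replaced by dominated convergence. The cutoff and the sorting disappear because we apply uniform continuity to the product $f(u)\chi_{E(u)}$ instead of to $f$. The three lower bounds are replaced by the identity \eqref{eq:recover}.

For the stability theorems we keep two ideas from the literature. The splitting of an integral over the intersection and the symmetric difference of two squares follows \cite[Lemma 3.2]{CILS}. The bound for a vector of cell integrals by an $L^1$ norm follows \cite[Section 5]{PI}.

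Avoiding the overlap formula also repairs a small error: parts (3) and (4) of \cite[Lemma 3.1]{CILS} can fail for nested squares. For the side length $\lambda(x,y)=y\min\{\frac12+2x,1\}$, the square of side $1$ at $(0,2)$ lies inside the square of side $2$ at $(\frac14,2)$. Their intersection has area $1$ and their symmetric difference has area $3$, while that lemma gives $\frac{15}{8}$ and at most $2$. As the proofs below show, the theorems of \cite{CILS} are unaffected.

\section{Theory}\label{sec:theory}

We first set up the notation of \cite{CILS} and prove the continuity theorem. We then turn to stability, first in $L^2$ and then in $\R^n$.

\subsection{Persistence Block}

Fix $\alpha,\beta>0$ and put
\[
\Omega=[0,\alpha]\times[0,\beta],\qquad Z=[0,\alpha]\times\{0\},\qquad \Omega'=[-\beta,\alpha+\beta]\times[0,2\beta].
\]
The coordinates are birth and persistence, so $Z$ consists of the points of zero persistence. A PD is a finite multiset in $\Omega$. We write $P(\Omega)$ for the set of all PDs, and $P_N(\Omega)$ for those with at most $N$ points.

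A \emph{matching} of two PDs $D$ and $D_0$ is a list of pairs $(u_j,v_j)$, $1\le j\le m$, in which the $u_j$ enumerate $D$ and the $v_j$ enumerate $D_0$, after points of $Z$ have possibly been added to either diagram.\footnote{Allowing added points anywhere on the horizontal axis gives the same distances, since moving each of them to the nearest point of $Z$ lengthens no pair.} For $0<p<\infty$ let $s=\min\{1,p\}$. The \emph{$p$-Wasserstein distance} is
\[
W_p(D,D_0)=\inf\Big(\sum_{j=1}^m\|u_j-v_j\|_\infty^p\Big)^{s/p},
\]
with the infimum taken over all matchings. The definition has two immediate consequences.
\begin{enumerate}
\item[(W1)] $W_p(\{u\},\{v\})\le\|u-v\|_\infty^s$ for all $u,v\in\Omega$.
\item[(W2)] If $D,D_0\in P_N(\Omega)$ and $W_p(D,D_0)<\delta^s$, then some matching has $m\le 2N$ and $\|u_j-v_j\|_\infty<\delta$ for all $j$.
\end{enumerate}
For (W2), take a matching with $\sum_j\|u_j-v_j\|_\infty^p<\delta^p$ and delete the pairs made of two added points.

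Fix a continuous \emph{length function} $\lambda:\Omega\to[0,\infty)$ that vanishes on $Z$ and satisfies $0<\lambda(x,y)<2y$ for $y>0$. Fix also a continuous \emph{weight function} $w:\Omega'\to[0,\infty)$ with $w(x,y)>0$ for $y>0$. Let $\mu$ be the finite measure $w\,dA$ on $\Omega'$, where $dA$ is area, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the inner product and norm of $L^2(wdA)$. For $u\in\Omega$, let $\chi_u$ be the characteristic function of the square
\[
E(u)=\{z\in\R^2:\|z-u\|_\infty\le\lambda(u)/2\}\subseteq\Omega'.
\]
The assumptions on $\lambda$ and $w$ give
\begin{equation}\label{eq:zero}
\|\chi_u\|_2=0\quad\text{if and only if}\quad u\in Z.
\end{equation}
For $f:\Omega\to\R$, the \emph{induced persistence block map} is
\[
\widetilde f(D)=\sum_{u\in D}\varphi(u),\qquad\text{where }\varphi(u)=f(u)\chi_u\in L^2(wdA).
\]
By \eqref{eq:zero}, added points contribute nothing to this sum. Hence every matching of $D$ and $D_0$ satisfies
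\begin{equation}\label{eq:match}
\widetilde f(D)-\widetilde f(D_0)=\sum_{j=1}^m\big(\varphi(u_j)-\varphi(v_j)\big).
\end{equation}
Apart from \eqref{eq:zero}, the main theorem needs only one fact about the squares.

\begin{lemma}\label{lem:chi}
The map $u\mapsto\chi_u$ is continuous from $\Omega$ to $L^2(wdA)$.
\end{lemma}

\begin{proof}
Let $u_k\to u$. If $z$ is not on the boundary of $E(u)$, then $\|z-u\|_\infty-\lambda(u)/2$ is nonzero, and $\|z-u_k\|_\infty-\lambda(u_k)/2$ has the same sign for all large $k$. Thus $\chi_{u_k}\to\chi_u$ almost everywhere, and dominated convergence gives $\|\chi_{u_k}-\chi_u\|_2\to0$.
\end{proof}

The next statement is \cite[Theorem 3.3]{CILS}, with uniform continuity added to the conclusion.

\begin{theorem}\label{thm:main}
Let $f:\Omega\to\R$ be bounded, let $N\ge1$ and let $0<p<\infty$. Then $\widetilde f:(P_N(\Omega),W_p)\to L^2(wdA)$ is continuous if and only if $f$ is continuous on $\Omega\setminus Z$. In that case $\widetilde f$ is uniformly continuous.
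\end{theorem}

\begin{proof}
Suppose $\widetilde f$ is continuous. By (W1), so is $u\mapsto\widetilde f(\{u\})=\varphi(u)$. By \eqref{eq:zero},
\begin{equation}\label{eq:recover}
f(u)=\frac{\langle\varphi(u),\chi_u\rangle}{\|\chi_u\|_2^2}\qquad\text{for }u\in\Omega\setminus Z,
\end{equation}
and the right side is continuous by Lemma \ref{lem:chi}.

Conversely, suppose $f$ is continuous on $\Omega\setminus Z$. By Lemma \ref{lem:chi}, $\varphi$ is continuous at each point of $\Omega\setminus Z$. It is also continuous at each $v\in Z$, because $\varphi(v)=0$ and
\[
\|\varphi(u)\|_2\le\|f\|_\infty\|\chi_u\|_2\longrightarrow\|f\|_\infty\|\chi_v\|_2=0\qquad\text{as }u\to v.
\]
Since $\Omega$ is compact, $\varphi$ is uniformly continuous. Given $\epsilon>0$, choose $\delta>0$ so that $\|u-v\|_\infty<\delta$ implies $\|\varphi(u)-\varphi(v)\|_2<\epsilon/(2N)$. If $D,D_0\in P_N(\Omega)$ and $W_p(D,D_0)<\delta^s$, then (W2) and \eqref{eq:match} give $\|\widetilde f(D)-\widetilde f(D_0)\|_2<\epsilon$.
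\end{proof}

In particular, every continuous $f$ on $\Omega$ induces a continuous map on $P_N(\Omega)$, which is \cite[Corollary 3.4]{CILS}.

\subsection{Identification Map}

The choice $f=1$ gives the \emph{identification map} $\rho(D)=\sum_{u\in D}\chi_u$. To obtain a rate of continuity, assume from now on that $M>0$ satisfies
\begin{equation}\label{eq:hyp1}
\|\lambda\|_\infty\le M,\qquad\|w\|_\infty\le M,\qquad|\lambda(u)-\lambda(v)|\le M\|u-v\|_\infty\quad\text{for all }u,v\in\Omega.
\end{equation}
Lemma \ref{lem:chi} then has a quantitative form, valid for every relative position of the two squares. We write $\triangle$ for symmetric difference and $|\cdot|$ for the length of a subset of $\R$.

\begin{lemma}\label{lem:area}
For all $u,v\in\Omega$,
\[
\|\chi_u-\chi_v\|_2^2=\mu\big(E(u)\triangle E(v)\big)\le 2M^2(M+2)\|u-v\|_\infty.
\]
\end{lemma}

\begin{proof}
Write $E(u)=I\times J$ and $E(v)=I_0\times J_0$. Corresponding endpoints of $I$ and $I_0$, and of $J$ and $J_0$, differ by at most $h=(1+M/2)\|u-v\|_\infty$. A point of $I\triangle I_0$ lies between the two left endpoints or between the two right endpoints. So $|I\triangle I_0|\le2h$, and likewise $|J\triangle J_0|\le2h$. The set
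\[
E(u)\setminus E(v)=\big((I\setminus I_0)\times J\big)\cup\big(I\times(J\setminus J_0)\big)
\]
has area at most $M(|I\setminus I_0|+|J\setminus J_0|)$. Adding the same bound with $u$ and $v$ exchanged, we see that $E(u)\triangle E(v)$ has area at most $4Mh$. Its $\mu$-measure is therefore at most $4M^2h$.
\end{proof}

\begin{theorem}\label{thm:rho}
Assume \eqref{eq:hyp1}. For all $D,D_0\in P(\Omega)$,
\[
\Big(\int_\Omega|\rho(D)-\rho(D_0)|^2\,wdA\Big)^{1/2}\le\|\rho(D)-\rho(D_0)\|_2\le M\sqrt{2M+4}\;W_{1/2}(D,D_0).
\]
\end{theorem}

\begin{proof}
The left inequality only enlarges the domain of integration. For any matching, \eqref{eq:match} and Lemma \ref{lem:area} bound the middle term by $M\sqrt{2M+4}\,\sum_j\|u_j-v_j\|_\infty^{1/2}$. Take the infimum over matchings.
\end{proof}

This contains \cite[Theorem 3.5]{CILS}, where the constant is $M\sqrt{4M+4}$. To pass to other exponents, let $D,D_0\in P_N(\Omega)$. By (W2), $W_{1/2}(D,D_0)\le2N\delta^{1/2}$ for every $\delta>W_p(D,D_0)^{1/s}$, and so
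\begin{equation}\label{eq:compare}
W_{1/2}(D,D_0)\le2N\,W_p(D,D_0)^{1/(2s)}.
\end{equation}
Substituting this in Theorem \ref{thm:rho} gives the following corollary, which contains \cite[Corollary 3.6]{CILS}.

\begin{corollary}
Assume \eqref{eq:hyp1}, and let $0<p<\infty$ and $s=\min\{1,p\}$. For all $D,D_0\in P_N(\Omega)$,
\[
\|\rho(D)-\rho(D_0)\|_2\le2NM\sqrt{2M+4}\;W_p(D,D_0)^{1/(2s)}.
\]
\end{corollary}

\subsection{Vectorization}

Let $\mathcal P$ be a partition of $\Omega$ or of $\Omega'$ into grid cells $S_1,\dots,S_n$. The VPB of a diagram $D$ is
\[
\widetilde f_{\mathcal P}(D)=\Big(\int_{S_1}\widetilde f(D)\,d\mu,\ \dots,\ \int_{S_n}\widetilde f(D)\,d\mu\Big)\in\R^n.
\]
Put $G=\Omega$ in the first case and $G=\bigcup_{u\in\Omega}E(u)$ in the second. This union is compact, being the image of $\Omega\times[-\frac12,\frac12]^2$ under $(u,t)\mapsto u+\lambda(u)t$, and every PB vanishes outside it. In addition to \eqref{eq:hyp1}, assume
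\begin{equation}\label{eq:hyp2}
\|f\|_\infty\le M,\qquad|f(u)-f(v)|\le M\|u-v\|_\infty\quad\text{for all }u,v\in\Omega.
\end{equation}
For $q=1,2$, the symbol $\|\cdot\|_q$ denotes the $L^q(wdA)$ norm of a function and the $\ell^q$ norm of a vector in $\R^n$.

\begin{lemma}\label{lem:phi}
For all $u,v\in\Omega$,
\[
\|\varphi(u)-\varphi(v)\|_1\le M^3(3M+4)\|u-v\|_\infty,\qquad
\|\varphi(u)-\varphi(v)\|_2^2\le4M^4(M+1)\|u-v\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $d=\|u-v\|_\infty$. The function $|\varphi(u)-\varphi(v)|$ is at most $M$ on $E(u)\triangle E(v)$, equals $|f(u)-f(v)|$ on $E(u)\cap E(v)$, and is zero elsewhere. Since $\mu(E(u))\le M^3$, Lemma \ref{lem:area} gives
\[
\|\varphi(u)-\varphi(v)\|_q^q\le 2M^{q+2}(M+2)\,d+M^3|f(u)-f(v)|^q.
\]
For $q=1$ use $|f(u)-f(v)|\le Md$. For $q=2$ use $|f(u)-f(v)|^2\le2M\cdot Md$.
\end{proof}

\begin{theorem}\label{thm:vpb}
Assume \eqref{eq:hyp1} and \eqref{eq:hyp2}. For all $D,D_0\in P(\Omega)$,
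\begin{align}
\|\widetilde f_{\mathcal P}(D)-\widetilde f_{\mathcal P}(D_0)\|_2&\le2M^2\sqrt{\mu(G)(M+1)}\;W_{1/2}(D,D_0),\label{eq:half}\\
\|\widetilde f_{\mathcal P}(D)-\widetilde f_{\mathcal P}(D_0)\|_2&\le M^3(3M+4)\,W_1(D,D_0).\label{eq:one}
\end{align}
\end{theorem}

\begin{proof}
Let $g=\widetilde f(D)-\widetilde f(D_0)$. Since the $\ell^2$ norm is at most the $\ell^1$ norm,
\[
\|\widetilde f_{\mathcal P}(D)-\widetilde f_{\mathcal P}(D_0)\|_2\le\sum_{i=1}^n\Big|\int_{S_i}g\,d\mu\Big|\le\int_G|g|\,d\mu\le\min\big\{\sqrt{\mu(G)}\,\|g\|_2,\ \|g\|_1\big\},
\]
where the last step uses the Cauchy--Schwarz inequality. Apply Lemma \ref{lem:phi} to each term of \eqref{eq:match} and take the infimum over matchings. This gives $\|g\|_2\le2M^2\sqrt{M+1}\,W_{1/2}(D,D_0)$ and $\|g\|_1\le M^3(3M+4)\,W_1(D,D_0)$.
\end{proof}

Inequality \eqref{eq:half} contains \cite[Theorem 3.8]{CILS}, which has $2M+1$ in place of $M+1$. Combined with \eqref{eq:compare}, it gives the following form of \cite[Corollary 3.9]{CILS}.

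\begin{corollary}
Assume \eqref{eq:hyp1} and \eqref{eq:hyp2}, and let $0<p<\infty$ and $s=\min\{1,p\}$. For all $D,D_0\in P_N(\Omega)$,
\[
\|\widetilde f_{\mathcal P}(D)-\widetilde f_{\mathcal P}(D_0)\|_2\le4NM^2\sqrt{\mu(G)(M+1)}\;W_p(D,D_0)^{1/(2s)}.
\]
\end{corollary}

Inequality \eqref{eq:one} is a by-product. It says that VPBs are Lipschitz in $W_1$, with a constant independent of the grid and of the number of points. This is the kind of stability known for persistence images \cite{PI}.

\section{Conclusion and future work}\label{sec:conclusion}

The continuity theorem of Chan, Islambekov, Luchinsky and Sanders follows from two properties of the map $u\mapsto\chi_u$: it is continuous, and its zero set is $Z$. The proof of Theorem \ref{thm:main} applies unchanged to any map from $\Omega$ into a real Hilbert space with these two properties. The shape of the squares matters only for the rates, and there it enters through Lemma \ref{lem:area} and the trivial bound on the area of one square.

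We have not tried to optimize the constants in Theorems \ref{thm:rho} and \ref{thm:vpb}. It would be of practical interest to find the best ones for the functions $\lambda(x,y)=2\tau y$ and $w(x,y)=x+y$ used in the experiments of \cite{CILS}.

\end{document}
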